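# Memory Versus Rounds in Federated Learning over Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—When uplink packets are erased, the central node (CN) of a federated learning (FL) system can substitute old updates for the missing ones, at the price of storing one model-sized vector per device. We determine how much of this memory is needed. Let $N$ stateless devices hold smooth convex losses, let the condition number be $\kappa$, and let packets be erased with probability $\epsilon$. For a CN with room for $k$ vectors, the optimal number of rounds to reach accuracy $\delta$ is

$$\Theta\left(\Big(1+\frac{1}{(1-\epsilon)\sqrt{\min\{k,N\}}}\Big)\sqrt\kappa\,\log\frac1\delta\right),$$

provided that $k\ge16\log^*N$, $\kappa$ is large and $\delta\le\kappa^{-2}$. The constants are absolute. Hence about $(1-\epsilon)^{-2}$ vectors are as good as unlimited memory, however many devices there are. The lower bound makes no linearity or span assumption. It covers every randomized CN that computes with arithmetic operations and comparisons and tolerates some positive rounding error. We also determine the tradeoff for unequal erasure probabilities, up to logarithmic factors.

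## I. Introduction

Low-power Internet of things (IoT) devices can train a common model without sharing their data. A CN broadcasts the model, and each device answers with a local update. Weak transmitters and short packets make the uplink unreliable, so only a random subset of the answers arrives. If the datasets differ, an average over that subset keeps fluctuating even at the optimum.

Shirvanimoghaddam, Salari, Gao and Guha [1] modeled the uplinks as packet erasure channels and compared two designs. In the first, the CN has no memory and averages what arrives. In the second, it keeps an old update from every device and reuses it after an erasure. They gave an $O(1/t)$ bound for the second design at small erasure probabilities, and argued that it allows devices to relax their reliability requirements.

A table with one entry per device also underlies SAG [2], SAGA [3], MIFA [4] and FedVARP [5]. Because the table is large, it has been replaced by cluster averages [5] or by a small cache [6]. The guarantees for those replacements depend on how similar the devices are. SVRG [7] and Katyusha [8] need no table, but they evaluate a sampled loss at two points. A device that keeps no state and answers one broadcast model does not do this.

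Known lower bounds do not say how far the table can be shrunk. Those for finite sums [9], [10] allow unlimited memory. Those that restrict memory concern other obstacles, such as nonsmoothness [11], [12] or a stream of fresh samples [13].

In this paper we find the optimal tradeoff between the two designs of [1]. To our knowledge, neither the upper nor the lower bound was known. The algorithm uses a random cache of old updates, together with the negative momentum of [8] and nested reference points as in [14].

The converse is the main contribution. We show that on very heterogeneous data, over a short time window, an arbitrary nonlinear CN can only take a few linear measurements of the gradients. We then show that so few measurements cannot support acceleration. Counting real numbers through Jacobian ranks goes back to Abelson [15], and a reduction to linear measurements of similar spirit is known for data streams [16]. We also use a version of the sampling argument of [17], and Wishart instances as in [18].

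Section II defines the model and Section III states the bounds. Section IV discusses their consequences and limits, and Section V concludes. The theorems are proved in the appendices.

## II. System Model

### A. Losses and links

Device $i\in\{1,\dots,N\}$ holds a convex $L$-smooth loss $F_i:\mathbb R^d\to\mathbb R$. The average $F=\frac1N\sum_iF_i$ is $\mu$-strongly convex, with minimizer $w^*$ and minimum $F^*$. We put $\kappa=L/\mu$ and normalize $F(0)-F^*\le1$. Such losses are called *admissible*. As in [1], the devices need not be similar.

In round $t$ the CN broadcasts a model $w_t$ without error. Each device takes one gradient step and transmits the result, which is equivalent to transmitting $\nabla F_i(w_t)$. Each packet arrives independently with probability $p=1-\epsilon>0$. Let $S_t$ be the set of devices heard. The CN learns $S_t$ and receives

$$Y_{t,i}=\nabla F_i(w_t)+e_{t,i},\qquad i\in S_t,$$

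where $e_{t,i}$ is a rounding error.

### B. A central node with limited memory

A *CN with memory $k$* keeps a state $s_t\in\mathbb R^{kd}$ between rounds. It starts from $s_1=0$ and computes

$$w_t=W_t(s_t),\qquad s_{t+1}=U_t\big(s_t,(Y_{t,i})_{i\in S_t}\big).\tag{1}$$

After $T$ rounds it outputs $w_{T+1}$. The maps may depend on the parameters, on a random seed, and on all erasures seen so far.

For each seed and erasure history, we require $W_t$ and $U_t$ to be *semialgebraic*. This means that their graphs are finite unions of sets defined by polynomial equations and inequalities. Every finite program of arithmetic operations, roots and comparisons qualifies. So do clustering, sketching, sparse recovery, clipping and adaptive step sizes. Some regularity condition is unavoidable, since interleaving digits would pack a whole table into one real number. The two designs of [1] have memory $1$ and at most $N+1$.

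A CN *reaches accuracy $\delta$* if there is a $\sigma>0$ such that

$$\Pr\{F(w_{T+1})-F^*\le\delta\}\ge2/3$$

for all admissible losses and all errors with $\|e_{t,i}\|\le\sigma$. The tolerance $\sigma$ may be arbitrarily small and may depend on every parameter, including $d$.

Let $T^*(k)$ be the least $T$ for which such a CN with memory $k$ exists in every dimension. Throughout, $K=\min\{k,N\}$ and all implied constants are absolute.

## III. Performance Analysis of FL with Limited Memory at the CN

### A. An achievable number of rounds

Define $D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. Convexity and smoothness give [19]

$$V(x,y):=\frac1N\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le2L\,D(y,x).\tag{2}$$

**Lemma 1.** *Let $1\le s\le N/2$ be an integer, and suppose that there are no rounding errors. The CN can do the following.*

*(a) With one vector, compute $\nabla F(y)$ in $O(p^{-1}\log N)$ expected rounds.*

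*(b) With $s$ vectors, for any integer $r\ge1$, estimate $\nabla F(x)-\nabla F(y)$ without bias and with variance at most $V(x,y)/(sr)$, in $O(p^{-1}\log 2r)$ rounds.*

*(c) With $s$ vectors, for a fixed $y$, estimate $\nabla F(x_t)-\nabla F(y)$ for $t=1,\dots,n$ in $O(n+1/p)$ expected rounds in total. Each $x_t$ may depend on the earlier estimates. Given those, the $t$-th estimate is unbiased, with variance at most $2V(x_t,y)/(ps)$.*

*Proof.* (a) Repeat the broadcast until every device has been heard, and add up the first packet of each.

(b) Write $a_i=\nabla F_i(x)-\nabla F_i(y)$. Choose $n'=\min\{N,2sr\}$ devices uniformly and split them into $s$ batches of size at most $2r$. Broadcast $x$ and then $y$, each for $\lceil p^{-1}\ln(32r^3)\rceil$ rounds.

One accumulator per batch $I$ yields $\sum_{i\in I}a_i$ if all members are heard in both phases. These events are independent, with known probabilities $q_I\ge1-1/(8r^2)$. Add up the completed sums with weights $1/(n'q_I)$. The result is unbiased. The erasures contribute variance at most $V/(2rn')$, and the choice of devices contributes at most $V/(2sr)$.

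(c) Broadcast $y$ and cache the packets of the first $s$ distinct devices heard, breaking ties at random. The cached set $\mathcal C$ is uniform. Filling it takes $O(1/p)$ expected rounds, because by Markov's inequality half of the devices are heard in $\lceil2/p\rceil$ rounds with probability at least $1/2$.

Let $\mathcal A$ be the set of cached devices heard since the filling, and refill whenever $|\mathcal A|>s/2$. The set grows by at most $ps$ per step in expectation, so the expected number of refills is at most $2pn$.

At step $t$, broadcast $x_t$ once and let $S$ be the set heard. With $a_i=\nabla F_i(x_t)-\nabla F_i(y)$, return

$$\frac1{Np}\Big(\sum_{i\in\mathcal A\cap S}a_i+\gamma\sum_{i\in(\mathcal C\setminus\mathcal A)\cap S}a_i\Big),\qquad\gamma=\frac{N-|\mathcal A|}{s-|\mathcal A|}\le\frac{2N}s.$$

Earlier estimates depend on the cache only through the cached devices that were heard. Given these, $\mathcal C\setminus\mathcal A$ is uniform outside $\mathcal A$. Each $i\notin\mathcal A$ therefore enters with probability $p/\gamma$, which gives unbiasedness.

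The corresponding indicators are exchangeable with nonpositive covariances, so their covariance matrix is at most $(p/\gamma)I$. They are independent of the first sum. Hence the variance is at most $\gamma V/(Np)$. ∎

Let $\log^*N$ be the number of times $\log_2$ must be applied to $N$ to reach a value at most $1$. It is at most $5$ for $N\le2^{65536}$.

**Theorem 1.** *If $N\ge2$, $k\ge16\log^*N$ and $\delta\le1/2$, then*

$$T^*(k)=O\left(\Big[\Big(1+\frac1{p\sqrt K}\Big)\sqrt\kappa+\frac{\log N}p\Big]\log\frac1\delta\right).$$

*Proof.* See Appendix A. ∎

The CN of Theorem 1 only forms linear combinations of vectors, with coefficients that do not depend on the data. Its record of the erasures consists of $O(N)$ flags, indices and counters.

### B. A converse for every central node

We use four standard facts [20].

- Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic.
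- The boundary of a semialgebraic set is Lebesgue null.
- A semialgebraic map on $\mathbb R^n$ is smooth outside a closed semialgebraic null set.
- A bounded semialgebraic function of one variable has one-sided limits.

**Lemma 2.** *Let $\Phi:\mathbb R^n\times(0,1]\to\mathbb R^q$ be bounded and semialgebraic, and put $\bar\Phi(x)=\lim_{u\downarrow0}\Phi(x,u)$. For almost every $x$, we have $\Phi(x',u)\to\bar\Phi(x)$ as $(x',u)\to(x,0)$.*

*Proof.* The map $\bar\Phi$ is semialgebraic, so it is continuous almost everywhere. For positive integers $a,b$, the set

$$E_{a,b}=\{x:\|\Phi(x,u)-\bar\Phi(x)\|\le1/a\text{ for all }u\le1/b\}$$

is semialgebraic. Almost every $x$ avoids the boundaries of all these sets. For each $a$, such an $x$ lies in some $E_{a,b}$, and hence in its interior. ∎

**Theorem 2.** *Let $C_0=1280^2$. For all $N,k\ge1$, $\kappa\ge C_0K$ and $\delta\le\kappa^{-2}$,*

$$T^*(k)=\Omega\left(\Big(1+\frac1{p\sqrt K}\Big)\sqrt\kappa\,\log\frac1\delta\right).\tag{3}$$

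*Proof.* See Appendix B. ∎

The proof adds a large private offset to the gradient of each device. The offsets sum to zero, so they do not change $F$. A packet is of immediate use only in the directions in which its offset can be cancelled. The CN can prepare about $kd$ such directions in total, and it must do so before it knows who will be heard. About $pkd$ useful numbers therefore arrive per round. The hard losses need about $Kd$ of them for each of $\sqrt{\kappa/K}\log(1/\delta)$ successive steps.

Theorems 1 and 2 match when $N\ge2$, $k\ge16\log^*N$, $\kappa\ge C_0K\log_2^2N$ and $\delta\le\kappa^{-2}$.

### C. Unequal erasure probabilities

Suppose now that device $i$ is heard with probability $p_i=1-\epsilon_i>0$. Put

$$\Gamma^2=1+\frac1{Np_{\min}^2}+\frac1k\cdot\frac1N\sum_i\frac1{p_i^2},\qquad H=1+\lfloor\log_2(1/p_{\min})\rfloor.$$

**Theorem 3.** *If $N\ge2$, $k\ge16H$, $\kappa\ge C_0N$ and $\delta\le\kappa^{-2}$, then*

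$$\Omega(H^{-1/2})\le\frac{T^*(k)}{\Gamma\sqrt\kappa\log(1/\delta)}\le O(H^2\log N).$$

*Proof.* See Appendix C. ∎

## IV. Results and Discussion

Error-free links need $\Theta(\sqrt\kappa\log(1/\delta))$ rounds. The table gives the slowdown caused by erasures for large $\kappa$ and small $\delta$. Its last two rows assume $k\ge16\log^*N$.

| Memory | Optimal slowdown |
|---|---|
| fixed $k\ge3$ | between $\Omega(1/p)$ and $O(p^{-1}\log N)$ |
| $k\le\min\{N,p^{-2}\}$ | $\Theta\big(1/(p\sqrt k)\big)$ |
| $k\ge\min\{N,p^{-2}\}$ | $\Theta\big(1+1/(p\sqrt N)\big)$ |

The upper bound in the first row is Nesterov's method [19] run with Lemma 1(a). Thus a CN with a fixed number of vectors cannot beat retransmission by more than $O(\log N)$.

The other rows quantify the suggestion of [1] that memory can replace reliability. A CN with $k\le N$ vectors keeps the error-free order of convergence exactly when $1-\epsilon=\Omega(k^{-1/2})$. For unequal links, Theorem 3 replaces $p^{-2}$ by the mean square of the expected waiting times $1/p_i$.

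The converse also applies to finite-sum methods that receive one gradient of a uniformly random, identified component per step. Take $p=1/N$ and keep one random packet from each nonempty round. Then $n$ steps are simulated in $O(n)$ rounds with probability $0.95$, and Appendix B rules out any fixed success probability above $1/2$. Such a method therefore needs $\Omega(N\sqrt{\kappa/K}\log(1/\delta))$ gradients. The optimal finite-sum rate $\sqrt{N\kappa}\log(1/\delta)$ [8], [9] requires $\Omega(Nd)$ stored numbers, which is the size of the SAG table.

The converse has three limits.

- It concerns guarantees that hold for all levels of heterogeneity, as those of [1]–[3] do. The hard instance has high dimension, and the size of its offsets depends on the CN.
- It counts real numbers and does not cover modular arithmetic on unbounded inputs. We do not determine the tradeoff for memory measured in bits.
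- It relies on each packet carrying one gradient at the broadcast model. Devices that store or receive a second model can run the methods of [7], [8].

## V. Conclusions

We determined how the memory of the CN trades against the number of rounds in strongly convex FL over erasure links. With $k\le N$ stored vectors, erasures slow the best algorithm by a factor of order $1+1/((1-\epsilon)\sqrt k)$. A random cache of old updates attains this factor, and no semialgebraic compression of the updates improves on it.

## Appendix A: Proof of Theorem 1

We ignore rounding errors until the last step.

*1) Acceleration with old averages.* Take epoch lengths $n_0=1,n_1,\dots,n_J$ and positive weights with $\sum_j\pi_j=1$ and $\sum_j\pi_jn_j\le3/2$. Take $\Lambda\ge4L$ and put $\tau=\sqrt{\mu/\Lambda}\le1/2$.

A *stage* starts from a point $w_0$ and generates $x_t,y_t,z_t$. At level $j$, its steps are divided into epochs of length $n_j$. Let $y^j,z^j$ be the averages of $y_t,z_t$ over the previous level-$j$ epoch, or $w_0$ during the first one. With $\hat y=\sum_j\pi_jy^j$ and $\hat z=\sum_j\pi_jz^j$, set

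$$x_t=\tau\hat z+(1-\tau)\hat y,\qquad z_t=\hat z-\frac\tau\mu g_t,\qquad y_t=\tau z_t+(1-\tau)\hat y.$$

Write $D_j=D(y^j,x_t)$. Suppose that at each step $g_t=\nabla F(x_t)+\sum_ju^j$, where

$$\mathbb E\langle u^j,z^j-w^*\rangle=0,\qquad\sum_j\frac{\mathbb E\|u^j\|^2}{\Lambda\pi_j}\le\frac12\sum_j\pi_j\,\mathbb ED_j.\tag{4}$$

Let $\Phi=F-F^*$ and $\Psi(z)=\frac\mu2\|z-w^*\|^2$. Apply smoothness between $x_t$ and $y_t$, and expand the linearization of $F$ at $x_t$ along the convex combination that defines $y_t$. This gives

$$\Phi(y_t)\le\tau\langle\nabla F(x_t),z_t-w^*\rangle+(1-\tau)\sum_j\pi_j\big(\Phi(y^j)-D_j\big)+\frac\mu8\sum_j\pi_j\|z_t-z^j\|^2.$$

The definition of $z_t$ gives

$$\tau\langle g_t,z_t-w^*\rangle=\sum_j\pi_j\Big(\Psi(z^j)-\Psi(z_t)-\frac\mu2\|z_t-z^j\|^2\Big).$$

By the first part of (4) and Young's inequality,

$$-\tau\,\mathbb E\langle u^j,z_t-w^*\rangle\le\frac{\mu\pi_j}4\mathbb E\|z_t-z^j\|^2+\frac{\mathbb E\|u^j\|^2}{\Lambda\pi_j}.$$

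Combining these with the second part of (4), we obtain

$$\mathbb E[\Phi(y_t)+\Psi(z_t)]\le\sum_j\pi_j\,\mathbb E[(1-\tau)\Phi(y^j)+\Psi(z^j)].$$

Sum over $t\le n$. By Jensen's inequality, the values $\Phi(y^j)$ sum to at most $n_j\Phi(w_0)+\sum_t\Phi(y_t)$, and likewise for $\Psi$. Since $\Psi(w_0)\le\Phi(w_0)$,

$$\tau\sum_{t\le n}\mathbb E\Phi(y_t)\le3\Phi(w_0).\tag{5}$$

So for $n=\lceil6/\tau\rceil$, the average of the $y_t$ halves the expected gap. The next stage starts from this average.

*2) The gradient estimate.* Let $J=\log^*N$, $b_1=1$ and $b_{j+1}=2^{b_j}$. Then $b_J\ge\log_2N$, $\sum_{j<J}b_j\le2\log_2N$ and $\sum_j1/b_j<2$. Put

$$s=\Big\lfloor\min\Big\{\frac k4,\frac N2\Big\}\Big\rfloor\ge\frac K8,\qquad\Lambda=L\Big(4+\frac{512}{p^2s}\Big).$$

For $j\ge1$ let $n_j=\lceil1/p\rceil b_j^2$ and $\pi_j=2^{-j-1}/n_j$. The epochs are nested, $\pi_0\ge1/2$, and $\sum_j\pi_jn_j\le3/2$. We take $g_t=g^0+\dots+g^J$, with terms defined as follows.

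- At every step, $g^0$ estimates $\nabla F(x_t)-\nabla F(y^1)$ by Lemma 1(c).
- For $1\le j<J$, $g^j$ estimates $\nabla F(y^j)-\nabla F(y^{j+1})$ by Lemma 1(b) with $r_j=b_{j+1}^6$. It is drawn at the start of each level-$j$ epoch.
- At the start of each level-$J$ epoch, $g^J=\nabla F(y^J)$ is computed by Lemma 1(a).

Let $u^j$ be the error of $g^j$. The point $z^j$ is fixed before $g^j$ is drawn, so the first part of (4) holds.

By (2), $V(x_t,y^1)\le2LD_1$ and $V(y^j,y^{j+1})\le4L(D_j+D_{j+1})$. Using $\lceil1/p\rceil\le2/p$ and $r_j\ge4^jb_j^2b_{j+1}^2$, we get

$$\frac{\mathbb E\|u^0\|^2}{\Lambda\pi_0}\le\frac{\pi_1}4\mathbb ED_1,\qquad\frac{\mathbb E\|u^j\|^2}{\Lambda\pi_j}\le\frac{\pi_{j+1}}4\mathbb E(D_j+D_{j+1})\quad(1\le j<J).$$

As $u^J=0$ and the weights decrease, the second part of (4) follows.

*3) Memory and rounds.* The cache and the accumulators take $2s$ vectors. The points $y^j,z^j$, their running sums, the vectors $g^1,\dots,g^J$ and the stage average take $5J+3$. The total is at most $k$.

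By Lemma 1, the expected number of rounds in a stage is of order

$$n+\frac1p+\sum_{1\le j<J}\Big(1+\frac n{n_j}\Big)\frac{b_j}p+\Big(1+\frac n{n_J}\Big)\frac{\log N}p=O\Big(n+\frac{\log N}p\Big).$$

Run $\lceil\log_2(24/\delta)\rceil$ stages, and stop if six times the expected number of rounds is exceeded. By Markov's inequality, with probability at least $2/3$ the run finishes with gap at most $\delta/4$.

Finally, the CN is linear with finitely many possible coefficients, and the gradients are $L$-Lipschitz. Rounding errors therefore move the output by at most $C\sigma$, where $C$ depends only on the parameters. Since $\Phi(w')\le2\Phi(w)+L\|w'-w\|^2$, a small enough $\sigma$ keeps the gap below $\delta$. ∎

## Appendix B: Proof of Theorem 2

We treat two cases together. They differ in a number of groups $G$ and a window length $m$.

- Case I has $G=m=1$ and gives the first term of (3). This suffices when $p>1/2$.
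- Case II has $p\le1/2$, $G=K$ and $m=\lfloor1/(2p)\rfloor$, and gives the second term.

Rescaling $w$, we may assume $L=100$. Put

$$\nu=20\sqrt{G/\kappa}\le\frac1{64},\qquad\varrho=\sqrt{1-\nu},\qquad\lambda=\varrho^{-2}-1.$$

All parameters, including $T$, are fixed while $d\to\infty$. The symbol $o(1)$ denotes convergence to zero in probability, uniformly over all CNs.

We build a random instance with an offset scale $B$. For each seed, we show that if $T$ is too small then the upper limit of the success probability as $B\to\infty$ is at most $1/2+o(1)$. By Fatou's lemma over the seed, the CN then fails on some admissible instance. From now on the seed is fixed.

*1) The instance.* Split the devices into $G$ groups whose sizes $N_g$ differ by at most one. For $i$ in group $g$, let $\gamma_i=N/(GN_g)\le2$. Draw the following independently:

- matrices $A_g$ of size $\lceil d/(\varrho^2G)\rceil\times d$ and a vector $\xi_0\in\mathbb R^d$, all with independent $\mathcal N(0,1/d)$ entries;
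- a standard Gaussian $\beta$ in $Z=\{b\in(\mathbb R^d)^N:\sum_ib_i=0\}$;
- errors $e_{t,i}$ uniform in the ball of radius $\sigma$.

Let $\theta:\mathbb R\to\mathbb R$ vanish on $(-\infty,\kappa]$, with derivative rising linearly from $0$ to $1$ on $[\kappa,2\kappa]$ and equal to $1$ afterwards. Put $\psi_g(w)=5\|w\|^2-\frac12\|A_gw\|^2$ and

$$F_i(w)=\gamma_i\Big(\tfrac12\|A_gw\|^2+\theta(\psi_g(w))-\tfrac\lambda G\langle\xi_0,w\rangle\Big)+B\langle\beta_i,w\rangle.$$

Let $A$ be the stack of the $A_g$. Then $F$ does not depend on $B$. It is the sum of a nonnegative term and

$$f(w)=\frac1{2G}\big(\|Aw\|^2-2\lambda\langle\xi_0,w\rangle\big).$$

The extreme singular values of $A$ are $\varrho^{-1}\pm1+o(1)$ [21]. If $A$ has $d'$ rows, then $d\|\xi_0\|^2/\xi_0^\top(A^\top A)^{-1}\xi_0$ is chi-square with $d'-d+1$ degrees of freedom [22]. Hence

$$\min f=-\frac\lambda{2G}+o(1).\tag{6}$$

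With probability tending to one, $\frac{\nu^2}4I\preceq A^\top A\preceq5I$, $\lambda\|\xi_0\|\le2\nu$ and $\min f\ge-1$. We check that the instance is then admissible.

We have $5I\preceq\nabla^2\psi_g\preceq10I$ and $\|\nabla\psi_g\|^2\le20\psi_g$. So $F_i$ is convex, and its Hessian is almost everywhere at most $2(10+40)I$. The average is strongly convex with constant $\nu^2/(4G)=L/\kappa$. The minimizer of $f$ has norm at most $8/\nu$, so every $\psi_g$ is below $\kappa$ there. Thus $F^*=\min f$.

*2) The limit of large offsets.* The packet of device $i$ is $10\gamma_iw_t+B\beta_i+h_{t,i}$, where

$$h_{t,i}=\gamma_i\Big(\big(1-\theta'(\psi_g(w_t))\big)(A_g^\top A_g-10I)w_t-\tfrac\lambda G\xi_0\Big)+e_{t,i}.\tag{7}$$

The term $10\gamma_iw_t$ is a function of $s_t$, so we absorb it into $U_t$. On the event of Step 1, the first term in (7) vanishes for large $w_t$. We define it to be zero at $w_t=\infty$.

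Fix the erasures, and feed the CN arbitrary packets $b_i+h_{t,i}$ with $b\in Z$. Then $s_t(b,h_{<t})$ and $w_t(b,h_{<t})$ are semialgebraic. Identify $\mathbb R^d\cup\{\infty\}$ with a sphere by stereographic projection, and define

$$\bar w_t(\beta,h_{<t})=\lim_{B\to\infty}w_t(B\beta,h_{<t}).$$

By Lemma 2, for almost every $(\beta,h)$ this limit is unaffected by vanishing perturbations of $(\beta,h)$. Call such points *regular*.

The *limit run* is defined by (7) with $\bar w_t$ in place of $w_t$. Because of the rounding errors, its $(\beta,h)$ has a density and is almost surely regular. By induction on $t$, on the event of Step 1 the true run converges almost surely to the limit run as $B\to\infty$. The success set is compact and independent of $B$. It therefore suffices to bound the success probability of the limit run.

*3) What the memory forgets.* We claim that for almost every $(\beta,h_{<t})$ there is a subspace $\mathcal K_t\subseteq Z$, of codimension at most $kd$ in $Z$, with the following property. For each $v\in\mathcal K_t$ and $t'\ge t$,

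$$\bar w_{t'}(\beta,h_{<t},h_{\ge t}+v)=\bar w_{t'}(\beta,h_{<t},h_{\ge t})\quad\text{for almost every }h_{\ge t}.\tag{8}$$

Here $v_i$ is added to every packet of device $i$ from round $t$ on. The subspace depends only on $\beta$, $h_{<t}$ and the erasures before round $t$.

Outside a closed semialgebraic null set $\mathcal B$, the map $s_t$ is smooth and $\partial_bs_t$ has locally constant rank. Let $\Pi(b,h_{<t})$ be the orthogonal projector onto $\ker\partial_bs_t\subseteq Z$, and set $\Pi=0$ on $\mathcal B$. This kernel has codimension at most $kd$.

Apply Lemma 2 to $\Pi$ and to the indicator of $\mathcal B$, both evaluated at $(B\beta,h_{<t})$. The indicator vanishes almost everywhere for each integer $B$, so its limit is zero almost everywhere. Hence, for almost every $(\beta,h_{<t})$ and uniformly over bounded $v'\in Z$, the points $(B\beta+v',h_{<t})$ eventually avoid $\mathcal B$, and $\Pi$ converges there to a single projector. Let $\mathcal K_t$ be its range.

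For $v\in\mathcal K_t$ and large $B$, follow $\dot b=\Pi(b,h_{<t})v$ from $B\beta$ for unit time. The path ends at $B\beta+v_B$ with $v_B\to v$, and $s_t$ is constant along it. Later models depend on the early packets only through $s_t$. Therefore

$$w_{t'}(B\beta,h_{<t},h_{\ge t}+v_B)=w_{t'}(B\beta+v_B,h_{<t},h_{\ge t}).$$

For almost every $h_{\ge t}$, both points in (8) are regular. Letting $B\to\infty$ proves the claim.

*4) Few directions are remembered.* Consider Case II, and evaluate $\mathcal K_t$ along the limit run. Its orthogonal complement $\mathcal P_t$ in $(\mathbb R^d)^N$ has dimension at most $\min\{k+1,N\}d\le2Gd$.

Let $O_t$ be the set of devices not heard in rounds $t,\dots,t+m-1$, extending the erasure process beyond $T$ if needed. Define

$$\mathcal L_{t,i}=\{v_i:\ v\in\mathcal P_t,\ v_j=0\text{ for all }j\in O_t\setminus\{i\}\}.$$

The restriction of $\mathcal P_t$ to the devices in $O_t$ contains $\bigoplus_{i\in O_t}\mathcal L_{t,i}$. So $\sum_{i\in O_t}\dim\mathcal L_{t,i}\le2Gd$.

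Moreover, $\mathcal L_{t,i}$ is independent of the erasures of device $i$ from round $t$ on. Since $\Pr\{i\in O_t\}=\epsilon^m\ge1/2$,

$$\mathbb E\sum_{i\in S_t}\dim\mathcal L_{t,i}=\frac p{\epsilon^m}\,\mathbb E\sum_{i\in O_t}\dim\mathcal L_{t,i}\le4pGd.\tag{9}$$

Let $i\in S_t$ and $x\perp\mathcal L_{t,i}$. The tuple with $x$ at position $i$ and zeros elsewhere is orthogonal to all members of $\mathcal P_t$ that vanish on $O_t$. It is thus the sum of a member of $\mathcal K_t$ and a tuple supported on $O_t$. By (8), adding $x$ to all packets of device $i$ from round $t$ on leaves $\bar w_t,\dots,\bar w_{t+m}$ unchanged almost everywhere.

*5) Reduction to linear measurements.* Fix $\beta$ and all erasures. Divide $\{1,\dots,T+1\}$ into windows of length $m$, the last possibly shorter.

Within a window, let $\Delta_{t,i}$ be $h_{t,i}$ minus the previous $h$ of the same device in that window. If there is none, let $\Delta_{t,i}=h_{t,i}$. This is an invertible linear change of variables. Within the window, the shift of Step 4 changes only $\Delta_{t,i}$.

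Given the past, let $R_t$ be the map from $\Delta_{\ge t}$ to the models $\bar w_{t'}$ of the window with $t'\ge t$, taken up to equality almost everywhere. The vectors $x$ such that $R_t$ is invariant under shifting $\Delta_{t,i}$ by every multiple of $x$ form a subspace. Let $\mathcal M_{t,i}$ be its orthogonal complement. In Case II, Step 4 gives $\mathcal M_{t,i}\subseteq\mathcal L_{t,i}$ almost surely. In Case I, $\mathcal M_{t,i}=0$.

The map $R_t$ determines $\bar w_t$ and the subspaces $\mathcal M_{t,i}$. By its invariance, it agrees almost everywhere with a map that depends on each $\Delta_{t,i}$ only through the projection on $\mathcal M_{t,i}$. So for almost every $\Delta_t$, the map $R_{t+1}$ is determined by $R_t$ and these projections.

Almost-everywhere equality of semialgebraic maps is a first-order condition, so these dependences are semialgebraic and hence measurable. The limit run has a density. Induction therefore gives the following, almost surely.

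**(M)** *The model $\bar w_t$ and the subspaces $\mathcal M_{t,i}$ are functions of the vectors $h$ from before the window and of the projections of $\Delta_{t',i}$ on $\mathcal M_{t',i}$ for the earlier rounds $t'$ of the window.*

We now divide each window into *blocks*. A block ends at the end of the window, or at the first round in which its accumulated total of $\dim\mathcal M_{t,i}$ exceeds $Gd/2$. Let $Q$ be the number of blocks.

In Case I, $Q=T+1$. In Case II, (9) and $1/m\le4p$ give $\mathbb EQ\le1+12p(T+1)$. Hence

$$\Pr\{Q\le2+24p(T+1)\}\ge1/2.\tag{10}$$

*6) The unread Gaussian directions.* Condition also on the rounding errors. Construct orthonormal vectors $q_1,\dots,q_{T+1}$ from the models $\bar w_t$ by the Gram–Schmidt procedure. If $\bar w_t$ is infinite or lies in the earlier span, choose $q_t$ orthogonal to that span by a fixed rule.

At time $t$, for each $g$, reveal $A_gq_t$. Write its component orthogonal to $u_{g,1},\dots,u_{g,t-1}$ as $\alpha_{g,t}u_{g,t}$, with $\alpha_{g,t}\ge0$ and $\|u_{g,t}\|=1$. Then reveal $A_g^\top u_{g,t}$. The revealed quantities determine (7), and hence $q_{t+1}$.

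By rotational invariance, the unrevealed part of $A_g$ remains an independent Gaussian matrix on the complementary subspaces. Let $P_t^\perp$ project orthogonally to $q_1,\dots,q_t$. After adding independent Gaussian coordinates along these vectors, we can write

$$A_g^\top u_{g,t}=\alpha_{g,t}q_t+P_t^\perp\xi_{g,t},\qquad A_gq_t=\alpha_{g,t}u_{g,t}+\sum_{l<t}\langle\xi_{g,l},q_t\rangle u_{g,l}.\tag{11}$$

Here all $\alpha_{g,t}$ and $\xi_{g,t}$ are independent of each other and of $\xi_0$. They satisfy $\xi_{g,t}\sim\mathcal N(0,I/d)$ and $\alpha_{g,t}=1/(\varrho\sqrt G)+o(1)$.

Put $\bar\xi_t=G^{-1/2}\sum_g\xi_{g,t}$. The vectors $\xi_0,\bar\xi_1,\dots,\bar\xi_{T+1}$ are orthonormal up to $o(1)$. Also $\langle\xi_{g,l},q_t\rangle=o(1)$ for $l\ge t$, by independence.

Consider a block starting at round $a$. Take an observer who knows $\xi_0$, all $\alpha_{g,t}$, and all $\xi_{g,l}$ with $l<a$. These determine the run before round $a$, including the fact that a block starts there. In each round $t$ of the block, the observer does the following.

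1. It computes $q_t$ and the $\mathcal M_{t,i}$ by (M).
2. It reads the projections of all $\xi_{g,l}$, $l\ge a$, on $q_1,\dots,q_t$.
3. Unless the block ends at $t$, it also reads their projections on $\mathcal M_{t,i}$ for every $i\in S_t$ in group $g$.

By (7) and (11), $\Delta_{t,i}$ is a known vector plus a combination of the $\xi_{g,l}$, $l\le t$, with known scalar coefficients. So these readings supply the projections that (M) needs in the next round.

At the end of the block, the vectors of group $g$ have been read on a subspace $\mathcal V_g$, and

$$\sum_g\dim\mathcal V_g\le Gd/2+G(T+1).$$

All readings were adaptively chosen linear measurements. Given them, the components of the $\xi_{g,l}$, $l\ge a$, in $\mathcal V_g^\perp$ are independent centered Gaussians with variance $1/d$ per coordinate.

Let $\zeta_l$ be the sum of these components over $g$, divided by $\sqrt G$. For $l,l'$ in the block,

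$$\langle\zeta_l,q_{l'}\rangle=0,\qquad\langle\zeta_l,\bar\xi_{l'}-\zeta_{l'}\rangle=o(1),\qquad\langle\zeta_l,\zeta_{l'}\rangle=\eta\,\mathbf 1_{l=l'}+o(1),\tag{12}$$

where $\eta=1-\sum_g\dim\mathcal V_g/(Gd)\ge\frac12-o(1)$. A union bound over $a$ makes this hold for all blocks.

*7) The error of the output.* Suppose that the limit run succeeds. Its output $w=\sum_tz_tq_t$ then has norm bounded independently of $d$. The relations below hold up to $o(1)$, which we suppress. Their number does not depend on $d$.

Let $\omega_t=\langle\bar\xi_t,w\rangle$ and $c=\varrho\sum_tz_t\bar\xi_t$. By (11) and the Cauchy–Schwarz inequality over $g$,

$$\|Aw\|^2=\sum_{g,t}\Big(\frac{z_t}{\varrho\sqrt G}+\langle\xi_{g,t},w\rangle\Big)^2\ge\Big\|\frac z\varrho+\omega\Big\|^2=\lambda\|w+c\|^2+\|\varrho z+\omega\|^2.$$

The last identity uses $\|w+c\|^2=(1+\varrho^2)\|z\|^2+2\varrho\langle z,\omega\rangle$. Put $r=w+c-\xi_0$. Since $\langle c,\xi_0\rangle=0$, (6) gives

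$$F(w)-F^*\ge\frac\lambda{2G}\|r\|^2.\tag{13}$$

Let $x_j$ and $c_j$ be the parts of the sums $w$ and $c$ that come from blocks $j,\dots,Q$. Define

$$E_j=\|x_j\|^2+\|r\|^2/\nu^2,\qquad1\le j\le Q+1.$$

We have $\|c_j\|=\varrho\|x_j\|$. The vector $c_j$ is orthogonal to $\xi_0$, to $c-c_j$ and to $w-x_j$. Hence $\langle r,c_j\rangle=\langle x_j,c_j\rangle+\|c_j\|^2$, and

$$\|x_j+c_j\|^2=\nu\|x_j\|^2+2\langle r,c_j\rangle\le2\nu E_j.\tag{14}$$

The contribution of block $j$ alone is $v_j=(x_j+c_j)-(x_{j+1}+c_{j+1})$. By (14) and $E_{j+1}\le E_j$, it satisfies $\|v_j\|^2\le8\nu E_j$.

On the other hand, let $\zeta=\sum z_t\zeta_t$, summed over block $j$. By (12), $\langle v_j,\zeta\rangle=\varrho\|\zeta\|^2$ and $\|\zeta\|^2\ge\frac12(E_j-E_{j+1})$. Thus $\|v_j\|^2\ge\frac14(E_j-E_{j+1})$, and so

$$E_{j+1}\ge(1-32\nu)E_j\ge e^{-64\nu}E_j.$$

Also $1=\|\xi_0\|\le\|r\|+\|x_1+c_1\|\le(\nu+\sqrt{2\nu})\sqrt{E_1}$, which gives $E_1\ge1$. Since $E_{Q+1}=\|r\|^2/\nu^2$, $\lambda\ge\nu$ and $\delta\le\kappa^{-2}$, (13) yields

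$$F(w)-F^*\ge\frac{\nu^3}{2G}e^{-64\nu Q}\ge4000\,\delta^{3/4}e^{-64\nu Q}.$$

Outside an event of probability $o(1)$, success therefore requires

$$Q>\frac{\ln(1/\delta)}{256\nu}=\frac1{5120}\sqrt{\frac\kappa G}\,\ln\frac1\delta.\tag{15}$$

The right side is at least $7$. In Case I, $Q=T+1$ gives $T=\Omega(\sqrt\kappa\log(1/\delta))$. In Case II, (10) and (15) bound the success probability by $1/2+o(1)$ unless $T+1=\Omega(p^{-1}\sqrt{\kappa/K}\log(1/\delta))$. The two bounds together give (3). ∎

## Appendix C: Proof of Theorem 3

For $1\le j\le H$, let class $j$ consist of the $N_j$ devices with $2^{-j}<p_i\le2^{1-j}$. For nonempty classes put

$$\Gamma_j^2=\frac{4^jN_j}{N\min\{k,N_j\}}.$$

Then $\Gamma_j=O(\Gamma)$ and $\Gamma^2\le1+2H\max_j\Gamma_j^2$.

*Lower bound.* Improving a link can only help, since the CN may discard packets at random. Making all links perfect, Theorem 2 gives $\Omega(\sqrt\kappa\log(1/\delta))$.

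Alternatively, give zero loss to the devices outside class $j$ and raise the probabilities inside it to $2^{1-j}$. After rescaling, this is the problem of Theorem 2 with $N_j$ devices and condition number $\kappa N_j/N\ge C_0N_j$. It needs $\Omega(\Gamma_j\sqrt\kappa\log(1/\delta))$ rounds. The largest of these bounds gives the claim.

*Upper bound.* Discard packets so that each device of class $j$ is heard with probability $2^{-j}$. Use Step 1 of Appendix A with $J=H$, $n_j=2^j$ and $\pi_j=1/(2Hn_j)$ for $j\ge1$.

At the start of each level-$j$ epoch, compute the average gradient of class $j$ at $y^j$ by Lemma 1(a). Estimate its change from $y^j$ to $x_t$ by Lemma 1(c), with cache size $s_j=\lfloor\min\{k/(4H),N_j/2\}\rfloor$. If $N_j=1$, take $s_j=1$, keep that device's gradient at $y^j$, and weight the difference by $2^j$ when the device is heard. One broadcast of $x_t$ serves all classes.

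Let $g_t$ be the sum of the class estimates with weights $N_j/N$. Their errors are conditionally independent and centered. By (2), the total error $u^0$ satisfies

$$\mathbb E\|u^0\|^2\le\sum_j\frac{4L\,2^jN_j}{Ns_j}\,\mathbb ED_j.$$

So (4) holds with $\Lambda=O(LH^2\Gamma^2)$. By (5), a stage has $n=O(H\Gamma\sqrt\kappa)$ steps. It takes $O((Hn+2^H)\log N)$ expected rounds, and $2^H=O(\Gamma\sqrt\kappa)$ because $\kappa\ge N$. The memory is at most $k/4+5H+3\le k$. Restarts, truncation and rounding errors are handled as in Appendix A. ∎
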